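# The Two Sample Sizes of Direct Sparse-Change Learning in Markov Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovering the $d$ edges on which two Markov networks $P$ and $Q$ over $m$ variables differ, from $n_p\le n_q$ observations, when their common part is arbitrary and unknown. Liu et al. showed that $n_p=\Omega(d^2\log m)$ and $n_q=\Omega(n_p^2)$ suffice under eigenvalue and incoherence conditions. We work without these conditions and determine what each sample must supply. Suppose that the features are bounded and non-degenerate, that the log density ratio has a bounded second moment, and that the changed edges have strength of constant order. Then $n_p=O(d\log m)$ and $n_q=O(d^2\log m)$ suffice in polynomial time. The exponent of $d$ in $n_p$ cannot be lowered, even if $Q$ is known. The exponent in $n_q$ cannot be lowered by efficient statistical query or low-degree methods, although $n_q=O(d\log m)$ is enough for exhaustive search. If the changes are multiples of a known unit, then $n_p=O(\log m)$ suffices, however many edges have changed.

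## 1. Introduction

Many experiments are run to find out which interactions respond to a treatment. A drug may rewire a few links of a regulatory network, or a task may alter a few connections between brain regions. The two samples in such a study often have very different sizes, because controls accumulate over time while treated observations must be collected for each new condition. It is therefore useful to know what is required of each sample separately.

Liu et al. [13] proposed to learn the change between two Markov networks (MNs) from the ratio of their densities, in which all unchanged factors cancel. The networks may then be dense and of any type. Support consistency was proved in [14] for $n_p=\Omega(d^2\log m)$ and $n_q=\Omega(n_p^2)$, and for $\min(n_p,n_q)=\Omega(d^2\log m)$ when the ratio is bounded. Both results need eigenvalue and incoherence conditions on the Fisher information.

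Later work has kept conditions of this kind. Fazayeli and Banerjee [5] obtained an $\ell_2$ error of order $\sqrt{d\log m/\min(n_p,n_q)}$ under restricted strong convexity. Kim, Liu and Kolar [10] constructed confidence intervals under eigenvalue bounds. Gangrade, Nazer and Saligrama [7] showed that quantities treated as constants in such analyses can hide the whole cost of learning a network. The method of Zhao, Cai and Li [19] is specific to Gaussian MNs.

For a single network, Klivans and Meka [11] replaced spectral conditions by the requirement that no variable is determined by the others. Their argument carries over to the ratio model, but it takes $d^2\log m$ observations from *both* distributions. This leaves open whether $d^2$ is needed, and whether the asymmetry in [14] belongs to the problem or to the estimator.

In this paper we answer both questions for changes whose log ratio has a bounded second moment. For edges of constant strength, the following sample sizes suffice.

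| Changed weights | $n_p$ | $n_q$, unlimited time | $n_q$, polynomial time |
|---|---|---|---|
| real | $d\log m$ | $d\log m$ | $d^2\log m$ |
| multiples of a known unit | $\log m$ | $d\log m$ | $d^2\log m$ |

We prove that no exponent of $d$ in this table can be lowered. In the last column, this statement concerns statistical query and low-degree methods. Thus a quadratic relation between the two sample sizes does occur, and its cause is computational.

The main step is that the sample from $Q$ *alone* narrows the $m^{\Theta(d)}$ possible supports to a list of polynomial length. The sample from $P$ only has to choose from this list. We also give a polynomial-time method for arbitrarily weak edges.

Several tools come from elsewhere. The list argument is related to margin-based covering bounds [18], and the use of a second sample to shrink a hypothesis class appears in [2]. Our computationally hard pair is an Ising version of the near-critical negative spike used by Kelner et al. [9] and Buhai, Ding and Tiegel [3] for Gaussian data. The lower bound on $n_p$ uses moment matching, as in [17]. The method for weak edges combines an online first stage [11] with balancing weights [1, 8].

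Section 2 formulates the problem. Section 3 states the assumptions and theorems, and Section 4 proves them. Section 5 examines the assumptions, and Section 6 describes the limits of the results. The remaining lemmas are proved in the Appendix.

## 2. Direct Change Learning

### 2.1 Problem Formulation

We observe two independent i.i.d. samples, of sizes $n_p\le n_q$, from distributions $P$ and $Q$ on $m$ variables. Their densities satisfy
$$
g(x):=\log\frac{p(x)}{q(x)}=\mu^*+\theta^{*\top}f(x). \tag{1}
$$
Here $f=(f_1,\dots,f_M)$ consists of known pairwise features with values in $[-1,1]$, and $M\le bm^2$ for a fixed $b$. We call each index $t$ an *edge*. The main example is the set of *Ising features* $x_ux_v$, $u<v$, on $\{\pm1\}^m$. The density $q$ need not be sparse or pairwise.

The goal is to find $S=\{t:\theta_t^*\ne0\}$. A method *succeeds* on a class if it returns $S$ with probability at least $0.9$ for every pair in the class. It may use the parameters that define the class.

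### 2.2 Logistic Form of the Density Ratio

Toss a fair coin $y\in\{0,1\}$. Let $x$ be an unused observation from $P$ if $y=1$, and from $Q$ otherwise. Repeating this gives i.i.d. *labelled pairs* with
$$
x\sim W:=\tfrac12(P+Q),\qquad \Pr(y=1\mid x)=\sigma(g(x)),
$$
where $\sigma(a)=1/(1+e^{-a})$. This representation is classical [16].

## 3. Sample Complexity of Direct Sparse-Change Detection

### 3.1 Notations

The letters $C$ and $c$ denote positive constants that may change between occurrences. The uniform law on $\{\pm1\}^m$ is $U$. For running times, we take feature values to be rationals of polynomial length.

### 3.2 Assumptions

Let $0<\alpha,\kappa\le1\le\beta,B$.

**Assumption 1 (Sparse Change).** Model (1) holds, $|S|\le d\le M$, and $\alpha\le|\theta_t^*|\le\beta$ for $t\in S$.

We call the change *quantized* if, in addition, $\theta^*\in\alpha\mathbb Z^M$. Adding, deleting or reversing edges of a common strength gives a quantized change.

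**Assumption 2 (Non-degeneracy).** For all $\mu\in\mathbb R$ and $v\in\mathbb R^M$,
$$
Q\big(|\mu+v^\top f|\ge\kappa\|v\|_\infty\big)\ge\kappa .
$$

This is a small-ball condition [15] in the $\ell_\infty$ norm. It says that no feature is reproduced by an affine combination of the others.

**Assumption 3 (Mild Change).** $\mathbb E_Q[g^2]\le B^2$.

### 3.3 Sufficient Conditions

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C=C(\alpha,\beta,\kappa,B,b)$ such that the following hold.*

*(a) If $n_p\ge Cd\log m$ and $n_q\ge Cd^2\log m$, then a polynomial-time method succeeds.*

*(b) If $n_p\ge Cd\log m$ and $n_q\ge Cd\log m$, then a method based on exhaustive search succeeds.*

*(c) For quantized changes, the condition on $n_p$ in both (a) and (b) can be replaced by $n_p\ge C\log m$.*

The exponent of the running time in (a) is $O(B^2\kappa^{-4}\alpha^{-2})$. It does not depend on $d$. The next result covers edges whose strength tends to zero.

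**Theorem 2.** *Under Assumptions 1–3 with $\alpha\ge1/m$, there is a constant $C=C(\beta,\kappa,B,b)$ such that a method succeeds whenever*
$$
n_p\ge C\big(d^2\log(2/\alpha)+\alpha^{-2}\big)\log m .
$$
*Its running time is polynomial with an absolute exponent.*

### 3.4 Necessary Conditions

In this subsection we use Ising features, a sufficiently large even $d$, and $m>d^3$. We take $\beta\ge2$, $\kappa\le\kappa_0$ and $B\ge B_0$, where $\kappa_0$, $B_0$ and $c$ are absolute constants.

**Theorem 3.** *Consider the class defined by Assumptions 1–3.*

*(a) Success requires $n_p\ge c\alpha^{-2}\log m$ and $n_q\ge cd\log m/\log d$, even for quantized changes.*

*(b) For each $\epsilon\in(0,1)$ there are $\alpha_0>0$ and $d_0$ such that, for $\alpha\le\alpha_0$ and $d\ge d_0$, success requires $n_p\ge d^{1-\epsilon}$. This holds even if $Q$ is known exactly.*

For the computational bounds, number the variables $0,\dots,m-1$. Given $V\subset\{1,\dots,m-1\}$ with $|V|=d$, put $s=\sum_{u\in V}x_u$ and define the Ising models
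$$
q_V(x)\propto e^{-s^2/4},\qquad p_V(x)\propto e^{-s^2/4+\alpha x_0s}. \tag{2}
$$
The change attaches a hub to $d$ mutually inhibiting variables.

A *statistical query* at sample size $n$ names one of the two distributions and a function $\varphi$ with values in $[0,1]$. If $\varphi$ has mean $a$, the oracle may return any number within $\max\{1/n,\sqrt{a(1-a)/n}\}$ of $a$ [6]. For low-degree tests, see [12].

**Theorem 4.** *For every $\alpha\le1$, the pairs (2) are quantized and satisfy Assumptions 1–3. Let $1\le D\le\sqrt d$ be an integer.*

*(a) If $n_q\le cd^2/D^2$, then any method that recovers every $V$ with probability at least $1/2$ from statistical queries at sample size $n_q$ needs at least $d^{-5/2}(m-1)^{D/3}$ queries.*

*(b) Let $n_q\le cd^2/D$. Let $\Psi$ be a polynomial of degree at most $D$ in the data, with mean zero and variance one when $P=Q=U$. Then $|\mathbb E\Psi|\le(e^{2/d}-1)^{1/2}$ under (2) with $V$ uniformly random.*

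### 3.5 Discussions

First, the two samples do different work. The larger one finds the sparse changes that *could* be mild, and it bears the whole computational cost in samples. The smaller one identifies the change that occurred.

Second, for real weights the best exponents for efficient methods are $n_p\approx d$ and $n_q\approx d^2$. Here efficiency is understood in the sense of Theorem 4. The relation $n_q\approx n_p^2$ therefore holds at the optimum, up to logarithms, with both sizes smaller than in the main theorem of [14].

Third, the dependence of $n_p$ on $d$ comes from the unknown real weights. Locating the edges costs only $\log m$ observations from $P$.

Finally, for $n_p=n_q$ and every $\alpha\ge1/m$, Theorems 2–4 determine the sample size for efficient methods as $d^2+\alpha^{-2}$, up to logarithms.

## 4. Proofs of the Theorems

### 4.1 Proof of Theorem 1

We first record a consequence of the assumptions. We have $\sigma'(g)\,dW=\tfrac12\sigma(g)\,dQ$, and Chebyshev's inequality gives $Q(g<-B\sqrt{2/\kappa})\le\kappa/2$. Hence, for all $\mu$ and $v$,
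$$
\mathbb E_W\big[\sigma'(g)\,\mathbf 1\{|\mu+v^\top f|\ge\kappa\|v\|_\infty\}\big]\ge\omega:=\frac\kappa4\,\sigma\big(-B\sqrt{2/\kappa}\big). \tag{3}
$$

The first lemma transfers such bounds to a sample.

**Lemma 1.** *Let $x_1,\dots,x_n$ be i.i.d., and let $w$ take values in $[0,1]$. Suppose that $\mathbb E[w\,\mathbf 1\{|\mu+v^\top f|\ge\kappa\|v\|_\infty\}]\ge w_0$ for all $\mu,v$. If $\rho\ge1$, $\delta\le1/2$ and $n\ge C(\kappa,w_0)\rho^2\log(M/\delta)$, then with probability at least $1-\delta$,*
$$
\frac1n\sum_iw(x_i)\min\{|\mu+v^\top f(x_i)|,\kappa\}\ge\frac{\kappa w_0}2
$$
*for all $\mu$ and all $v$ with $\|v\|_\infty\ge1$ and $\|v\|_1\le\rho$.*

The next lemma is the central step. For a sample of size $n$ from $Q$, define the seminorm
$$
\|v\|_n^2=\min_\mu\frac1n\sum_i\big(\mu+v^\top f(x_i)\big)^2 .
$$
This is the empirical variance of $v^\top f$. By Assumption 3 and Markov's inequality, $\|\theta^*\|_n\le10B$ with probability at least $0.99$.

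**Lemma 2.** *From $n\ge Cd^2\log m$ observations of $Q$, one can compute in polynomial time a list of at most $m^C$ vectors. With probability at least $0.98$, the list contains some $u$ with $\|u-\theta^*\|_\infty<\alpha/2$.*

*Proof.* Put $\Delta=\alpha\kappa^2/8$ and $T=\lfloor100B^2/\Delta^2\rfloor$. Apply Lemma 1 to $4v/\alpha$, with $w=1$, $w_0=\kappa$ and $\rho=8d\beta/\alpha$. With probability at least $0.98$, we have $\|\theta^*\|_n\le10B$ and
$$
\|v\|_1\le2d\beta,\quad\|v\|_\infty\ge\alpha/4\quad\Longrightarrow\quad\|v\|_n\ge\Delta. \tag{4}
$$

A *guess* is a constraint $|v_t-a|\le\alpha/8$, where $t$ is an edge and $a\in[-2\beta,2\beta]$ is a multiple of $\alpha/4$. For each sequence of at most $T$ guesses, minimize $\|v\|_n^2$ subject to these guesses and to $\|v\|_1\le d\beta$. If the problem is feasible, put one minimizer in the list. This requires at most $m^C$ convex quadratic programs.

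To see that the list has the stated property, let $u_0$ be the minimizer for the empty sequence. Suppose that $u_k$ belongs to a sequence of $k$ guesses, all satisfied by $\theta^*$, and that $|u_{k,t}-\theta_t^*|\ge\alpha/2$ for some $t$. Append a guess for $t$ that $\theta^*$ satisfies.

The new minimizer has $|u_{k+1,t}-\theta_t^*|\le\alpha/4$, so (4) applies to $u_{k+1}-u_k$. Since $u_k$ minimizes the seminorm over a convex set containing $u_{k+1}$,
$$
\|u_{k+1}\|_n^2\ge\|u_k\|_n^2+\|u_{k+1}-u_k\|_n^2\ge\|u_k\|_n^2+\Delta^2. \tag{5}
$$
The vector $\theta^*$ is always feasible, so $k\Delta^2\le\|u_k\|_n^2\le100B^2$. The process therefore stops at some $k\le T$, and then $\|u_k-\theta^*\|_\infty<\alpha/2$. ∎

If running time is unrestricted, a short list can be obtained from fewer observations.

**Lemma 3.** *Let $\theta^*$ be quantized and $n\ge Cd\log m$. With probability at least $0.98$, the set*
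$$
\mathcal F=\{v\in\alpha\mathbb Z^M:\ \|v\|_0\le d,\ \|v\|_\infty\le\beta,\ \|v\|_n\le10B\}
$$
*contains $\theta^*$ and has at most $m^C$ elements.*

It remains to choose from a list. A *$k$-cube* is a set $\{v:\operatorname{supp}v\subseteq S',\ \|v\|_\infty\le\beta\}$ with $|S'|\le k$.

**Lemma 4.** *Let $\Theta\subset\{v:\|v\|_1\le d\beta\}$ contain $\theta^*$. Suppose that $\Theta$ is a union of $N$ $k$-cubes with $k\le d$, or consists of $N$ points, in which case put $k=0$. Let $(\hat\mu,\hat\theta)$ maximize the logistic log-likelihood of $n$ labelled pairs over $[-d\beta,d\beta]\times\Theta$, up to additive error $1$. If*
$$
n\ge C\big(\log N+(k+1)\log(2d)\big),
$$
*then $\|\hat\theta-\theta^*\|_\infty<\alpha/2$ with probability at least $0.99$.*

We now prove the theorem. Use half of the sample from $Q$ to construct $\Theta$ as follows.

- For (a), take the supports $\{t:|u_t|>\alpha/2\}$ of the vectors in Lemma 2. Keep those of size at most $d$, and let $\Theta$ be the union of their cubes.
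- For (b), let $\Theta$ be the union of all $d$-cubes. Then $\log N\le d\log M$.
- For the polynomial-time part of (c), round the vectors in Lemma 2 to $\alpha\mathbb Z^M$. Keep those that are $d$-sparse and bounded by $\beta$.
- For the other part of (c), take $\Theta=\mathcal F$.

In each case, with probability at least $0.98$, the set $\Theta$ contains $\theta^*$ and has the stated size. Form $\lfloor n_p/2\rfloor$ labelled pairs from the unused observations, apply Lemma 4, and threshold $\hat\theta$ at $\alpha/2$. The result is $S$ with probability at least $0.97$.

When $\Theta$ comes from Lemma 2, this last step consists of polynomially many concave maximizations over boxes. ∎

### 4.2 Proof of Theorem 2

Constants in this subsection do not depend on $\alpha$.

**Lemma 5.** *Let $R\ge1$, $0<\epsilon\le1$ and $\delta\le1/2$. Suppose we are given $(\mu^\circ,\theta^\circ)$ with $|\mu^\circ-\mu^*|+\|\theta^\circ-\theta^*\|_1\le R$. From $C(R/\epsilon)^2\log(M/\delta)$ labelled pairs, one can compute in polynomial time a vector $\tilde\theta$ such that $\|\tilde\theta-\theta^*\|_\infty\le\epsilon$ with probability at least $1-\delta$.*

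Reserve one observation $x^\circ$ from $Q$. With probability at least $0.99$, $|g(x^\circ)|\le10B$.

Put $\tau_k=2^{-k}\beta$ and $\theta^0=0$. We maintain the invariant
$$
\operatorname{supp}\theta^k\subseteq S,\qquad\|\theta^k-\theta^*\|_\infty\le\tau_k .
$$
It implies $\|\theta^k-\theta^*\|_1\le d\tau_k$. It also implies that $\mu^k=-\theta^{k\top}f(x^\circ)$ is within $10B+d\tau_k$ of $\mu^*$.

Apply Lemma 5 to fresh pairs, with $R=2d\tau_k+10B$ and $\epsilon=\min\{1,\tau_k/4\}$. Set to zero every entry of $\tilde\theta$ of modulus at most $\tau_k/4$. The resulting vector $\theta^{k+1}$ satisfies the invariant.

After $T=\lfloor\log_2(\beta/\alpha)\rfloor+1$ rounds we have $\tau_T<\alpha$, so the support equals $S$. With $\delta=1/(100T)$, round $k$ uses at most $C(d^2+\tau_k^{-2})\log m$ pairs. Summing over $k<T$ gives the theorem. ∎

### 4.3 Proofs of Theorem 3(a) and Theorem 4

Let $L_V$ be the density of $P_V$ or of $Q_V$ with respect to $U$. By symmetry, its Fourier coefficient at a set $A$ vanishes unless $A\subseteq V\cup\{0\}$ and $|A|$ is even. Such a set is determined by $A\cap V$, and its coefficient depends only on $a=|A\cap V|$.

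Let $\lambda_a$ be the larger modulus of this coefficient under the two laws, and put
$$
G_k(z)=1+\sum_{a=1}^k\binom ka\lambda_a^2z^a .
$$

**Lemma 6.** *The pairs (2) satisfy Assumptions 1–3 with absolute $\kappa$ and $B$, and $L_V\le4\sqrt d$. There is an absolute $C_1$ such that $G_k(z)\le1+C_1(kz/d)^2$ whenever $k\le d$ and $1\le kz\le\sqrt d$.*

**Proof of Theorem 3(a).** Take $Q=U$, and let $P$ have one edge of weight $\alpha$ at a uniformly random position. These pairs satisfy the assumptions, and $\mathrm{KL}(P\|U)\le\alpha^2$. Fano's inequality bounds the success probability by $(n_p\alpha^2+\log2)/\log\binom m2$.

Next take (2) with $V$ uniform. Each observation has divergence at most $\log(4\sqrt d)$ from $U$. The success probability is therefore at most
$$
\frac{2n_q\log(4\sqrt d)+\log2}{\log\binom{m-1}d}.
$$
The denominator is at least $\tfrac23d\log(m-1)$. ∎

**Proof of Theorem 4(a).** Write $n=n_q$. A random $d$-set meets a given one in at least $D$ points with probability at most $(d^2/(m-1))^D\le(m-1)^{-D/3}$. A greedy choice therefore gives a family $\mathcal V$ of at least $(m-1)^{D/3}$ sets whose pairwise intersections have fewer than $D$ points.

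For distinct $V,V'\in\mathcal V$, Parseval's identity and Lemma 6 give
$$
|\mathbb E_U(L_V-1)(L_{V'}-1)|\le C_1D^2/d^2\le1/(4n).
$$

Fix a query $\varphi$. Call $V$ *exposed* if $\mathbb E_U\varphi$ is not a valid answer for $V$. For such a $V$, let $a$ be the true mean and let $\Delta=|a-\mathbb E_U\varphi|$. Then
$$
\operatorname{Var}_U\varphi\le a(1-a)+\Delta<2n\Delta^2 .
$$
Suppose that $k$ sets are exposed. Sum their deviations, with signs chosen to make them positive, and apply Cauchy–Schwarz. This gives
$$
\frac{k^2}{2n}\le\mathbb E_U\Big(\sum_{V\text{ exposed}}\pm(L_V-1)\Big)^2\le4\sqrt d\,k+\frac{k^2}{4n}.
$$
Hence $k\le16n\sqrt d$.

Let the oracle answer $\mathbb E_U\varphi$ whenever this is valid. Fix the random seed of a method that makes $N$ queries. Its run is then the same for all but $16n\sqrt d\,N$ members of $\mathcal V$. Its average success probability is thus at most $(1+16n\sqrt d\,N)/|\mathcal V|$. Since $|\mathcal V|\ge4$ and $n\le d^2/64$, success with probability $1/2$ forces $N\ge d^{-5/2}|\mathcal V|$. ∎

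**Proof of Theorem 4(b).** Put $n=n_p+n_q$, so that $C_1nD\le d^2$. Let $\Lambda$ be the projection of the likelihood ratio of the mixture onto polynomials of degree at most $D$. Then $|\mathbb E\Psi|^2\le\|\Lambda\|^2-1$.

Let $V,V'$ be independent and uniform, and put $k=|V\cap V'|$. By Parseval's identity, $\|\Lambda\|^2\le\mathbb EF_k$, where $F_k$ is the sum of the coefficients of $G_k(z)^n$ in degrees at most $D$.

If $k\le D$, then $F_k\le G_k(1)^n\le e^k$. If $k>D$, then
$$
F_k\le(k/D)^DG_k(D/k)^n\le(k/D)^De^D\le e^k .
$$
Finally, $\mathbb E\binom kj\le(d^2/(m-1))^j/j!$. It follows that
$$
\mathbb Ee^k=\sum_j(e-1)^j\,\mathbb E\binom kj\le e^{2/d}.\qquad∎
$$

### 4.4 Proof of Theorem 3(b)

We hide one edge behind small perturbations of the weights of many other changed edges.

**The networks.** Let $K$ be the largest power of two with $3K+1\le d$, and let $H$ be a $K\times K$ Hadamard matrix. Freeze one spin at $1$, so that the edges at this spin are linear functions of the others. Define $Q$ by the following steps.

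1. Draw a spin $\zeta\in\{\pm1\}$, a hidden index $j\in\{1,\dots,K\}$ and a number $\eta\in\{-2,\dots,2\}$, independently and uniformly.
2. Draw independent spins $z_1,\dots,z_K$ with means $\zeta H_{ji}/2$.
3. Draw $z'\in\{\pm1\}^{2K}$ uniformly subject to $\sum_iz_i+\sum_iz_i'=2\eta$.
4. Draw all remaining spins independently and uniformly.

For $\vartheta\in\{0,\alpha\}$ and $h\in[-1,1]^K$, put $u=2H^\top h/K$. Then $Hu=2h$ and $\|u\|_2\le2$. Define $P$ by
$$
\theta^{*\top}f=\vartheta\zeta+\sum_i(1+u_i)z_i+\sum_iz_i'=\vartheta\zeta+u^\top z+2\eta .
$$
Recovering $S$ determines $\vartheta$.

**Lemma 7.** *If $\alpha\le1/2$, $\|u\|_\infty\le1/2$ and $K\ge16$, this pair satisfies Assumptions 1–3 with $\beta=2$ and absolute $\kappa$ and $B$.*

**A product experiment.** For $0<\lambda\le1$ and each $j$, observe independent variables
$$
N_{j,\pm}\sim\mathrm{Poisson}\big(\lambda e^{\pm(\vartheta+h_j)}\big),\qquad Y_j\sim\mathcal N(\sqrt\lambda\,h_j,1). \tag{6}
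$$

**Lemma 8.** *For each integer $\ell\ge1$ and all $\alpha\le\alpha_0(\ell)$, there are mean-zero laws $\pi_0,\pi_\alpha$ on $[-1,1]$ with the following property. When $h_j\sim\pi_\vartheta$, the laws of $(N_{j,+},N_{j,-},Y_j)$ for $\vartheta=0$ and $\vartheta=\alpha$ are within $C\lambda^{(\ell+1)/2}$ in total variation.*

Take $\ell=\lceil2/\epsilon\rceil$, $n=\lceil d^{1-\epsilon}\rceil$ and $\lambda=C_2n/K$, with $C_2$ chosen below. Draw the $h_j$ independently from $\pi_\vartheta$. The two laws of the whole experiment (6) are then within $CK\lambda^{(\ell+1)/2}=o(1)$ as $d\to\infty$.

By Hoeffding's inequality, $\|u\|_\infty\le4\sqrt{\log K/K}$ with probability $1-o(1)$ under both priors. On this event we show that (6) can simulate $n$ observations from $P$, with error $o(1)$ in total variation.

**Approximation of $P$.** Under $P$, the probability of $(\zeta,j)$ is proportional to
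$$
e^{\vartheta\zeta}\prod_i\big(1+\tfrac12\zeta H_{ji}\tanh u_i\big)\ \propto\ \exp\Big(\vartheta\zeta+\zeta\sum_iH_{ji}\operatorname{artanh}\big(\tfrac12\tanh u_i\big)\Big).
$$
Since $\sum_i|u_i|^3\le4\|u\|_\infty$, the exponent equals $\zeta(\vartheta+h_j)+O(\|u\|_\infty)$.

Given $(\zeta,j)$, the $z_i$ are independent with means $\tfrac12\zeta H_{ji}+\tfrac34u_i+O(u_i^2)$. The conditional law of all other variables does not involve $\vartheta$ or $h$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Choose $a_0,a_1$ with $2\Phi(a_0)-1=\tfrac12$ and $2\phi(a_0)a_1=\tfrac34$. Define $\tilde P$ by drawing $(\zeta,j)$ with probability proportional to $e^{\zeta(\vartheta+h_j)}$, and setting
$$
z_i=\operatorname{sign}(a_0\zeta H_{ji}+Z_i),\qquad Z\sim\mathcal N(a_1u,I).
$$
The other variables are drawn as under $P$.

The conditional means of $z_i$ under $P$ and $\tilde P$ differ by $O(u_i^2)$ and stay away from $\pm1$. The chain rule gives
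$$
\mathrm{KL}(P\|\tilde P)\le C\Big(\|u\|_\infty^2+\sum_iu_i^4\Big)\le\frac{C\log K}K=o(1/n).
$$

**Simulation of $\tilde P$.** Put $C_2=\max\{1,4a_1^2\}$. The total count in (6) is Poisson with mean at least $2n$, so it is at least $n$ with probability $1-o(1)$. Listing the counted pairs $(\zeta,j)$ in random order gives i.i.d. draws from the required law.

The vector $2a_1H^\top Y/(K\sqrt\lambda)$ is Gaussian with mean $a_1u$ and covariance $4a_1^2I/(K\lambda)\preceq I/n$. Add independent noise to make the covariance $I/n$. By sufficiency of the Gaussian sample mean, this vector generates $n$ independent copies of $Z$. They are independent of the counts.

A successful method would therefore determine $\vartheta$ from (6) with error at most $0.1+o(1)$ under each prior. This contradicts the total variation bound. ∎

## 5. Analysis of Assumptions

### 5.1 Non-degeneracy

Assumption 2 follows from a local property of $Q$, by the anti-concentration argument of [11].

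**Proposition 1.** *Let the features be $x_ux_v$, $u<v$.*

*(a) On $\{\pm1\}^m$, suppose that flipping one spin changes $\log q$ by at most $A$. Then Assumption 2 holds with $\kappa=e^{-2A}/4$.*

*(b) On $[-1,1]^m$, suppose that each pair of variables has conditional density at least $a$ given the rest. Then Assumption 2 holds with $\kappa=a/4$.*

*Proof.* Choose the edge with the largest coefficient and condition on all other variables. For $r,r'>0$, the alternating sum of $\mu+v^\top f$ over the four points $(\pm r,\pm r')$ has modulus $4rr'\|v\|_\infty$. At one of these points, therefore, $|\mu+v^\top f|\ge rr'\|v\|_\infty$.

In (a), take $r=r'=1$. Each point has conditional probability at least $e^{-2A}/4$. In (b), let $(r,r')$ range over $[\tfrac12,1]^2$. This gives a set of area at least $1/4$ on which the modulus is at least $\|v\|_\infty/4$. ∎

The proposition allows interactions of any order and any number of edges.

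### 5.2 Mild Changes and Eigenvalue Conditions

Assumption 3 holds when the ratio is bounded above and below, as in the second theorem of [14] quoted in the Introduction. It also permits unbounded ratios.

Assumptions 1 and 3 imply that the covariance of $f_S$ under $Q$ has an eigenvalue at most $B^2/(|S|\alpha^2)$. A mild change with many strong edges thus involves cancellation among them, as in (2).

For fixed $\alpha$ and growing $|S|$, Theorem 1 consequently covers pairs that a constant eigenvalue bound excludes. Theorem 2 also covers the scaling $\alpha\asymp d^{-1/2}$, where such a bound can hold. Our lower bounds are worst-case statements and do not contradict faster rates on well-conditioned subclasses [5].

## 6. Discussion

### 6.1 Scope of the Lower Bounds

Theorem 4 is unconditional for the two classes of methods that it treats. For general polynomial-time algorithms, it is evidence of hardness and not a proof.

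Theorem 3(b) shows that no exponent below one works for all values of the constants. It does not determine the best exponent for a particular $\alpha$. Its base distribution is not pairwise, whereas the networks in Theorems 3(a) and 4 are Ising models.

### 6.2 Weak Edges and a Small Treated Sample

The list in Lemma 2 has superpolynomial length when $\alpha\to0$. We do not know whether quantized changes can be found with $n_p=O(\alpha^{-2}\log m)$ in time polynomial in both $m$ and $1/\alpha$.

## Appendix: Proofs of the Lemmas

### A.1 Proof of Lemma 1

If $|\mu|\ge2\rho$, every minimum equals $\kappa$. It therefore suffices to consider $|\mu|\le2\rho$, so that $\|(\mu,v)\|_1\le3\rho$.

Each summand has expectation at least $\kappa w_0$. The maps $a\mapsto w(x_i)\min\{|a|,\kappa\}$ are $1$-Lipschitz and vanish at zero. Symmetrization, contraction and the maximal inequality for Rademacher sums bound the expected uniform deviation by $C\rho\sqrt{\log(2M+2)/n}$. By the bounded differences inequality, the deviation exceeds its mean by more than $\sqrt{\log(1/\delta)/n}$ with probability at most $\delta$. For the stated $n$, the two terms add up to at most $\kappa w_0/2$. ∎

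### A.2 Proof of Lemma 3

We may take $n$ even. Put $\Delta=(\alpha/2)\sqrt{\kappa^3/8}$ and $r=\lceil(40B/\Delta)^2\rceil$.

Fix $v$ and group the sample into $n/2$ pairs. By Assumption 2, applied conditionally on $x'$, a pair $(x,x')$ satisfies
$$
|v^\top f(x)-v^\top f(x')|\ge\kappa\|v\|_\infty
$$
with probability at least $\kappa$. Except with probability $e^{-\kappa n/16}$, at least $\kappa n/4$ pairs do so. In that case
$$
\|v\|_n^2\ge\kappa^3\|v\|_\infty^2/8. \tag{7}
$$

Consider averages of $r$ vectors of $\alpha\mathbb Z^M$ that are $d$-sparse and bounded by $\beta$. There are at most $m^{Cd}$ differences of two such averages. With probability at least $0.98$, (7) holds for all these differences and $\theta^*\in\mathcal F$. We work on this event.

For each nonempty $\mathcal G\subseteq\mathcal F$, fix a minimizer $u(\mathcal G)$ of $\|\cdot\|_n$ over the convex hull of $\mathcal G$. Also fix an average $\bar u(\mathcal G)$ of $r$ elements of $\mathcal G$ with
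$$
\|\bar u(\mathcal G)-u(\mathcal G)\|_n\le10B/\sqrt r\le\Delta/4 .
$$
Such an average exists by Maurey's argument: sample $r$ elements independently from a law on $\mathcal G$ with mean $u(\mathcal G)$.

We now encode an arbitrary $\theta\in\mathcal F$, starting from $\mathcal G_0=\mathcal F$. If $\|\bar u(\mathcal G_k)-\theta\|_\infty<\alpha/2$, stop, since rounding recovers $\theta$. Otherwise, record a pair $(t,\theta_t)$ at which the difference is at least $\alpha/2$, and put $\mathcal G_{k+1}=\{v\in\mathcal G_k:v_t=\theta_t\}$.

Then $\bar u(\mathcal G_{k+1})_t=\theta_t$, so (7) gives $\|\bar u(\mathcal G_{k+1})-\bar u(\mathcal G_k)\|_n\ge\Delta$. Hence $\|u(\mathcal G_{k+1})-u(\mathcal G_k)\|_n\ge\Delta/2$. As in (5), the process stops within $400B^2/\Delta^2$ steps. The recorded pairs determine $\theta$, so $|\mathcal F|\le m^C$. ∎

### A.3 Proof of Lemma 4

The true parameter is feasible, because $|\mu^*|=|\log\mathbb E_Qe^{\theta^{*\top}f}|\le d\beta$.

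Let $A(a,a')$ be the Hellinger affinity of the Bernoulli laws with log-odds $a$ and $a'$. We claim that
$$
1-A(a,a')\ge\sigma'(a)\min\{(a-a')^2,1\}/400. \tag{8}
$$
By symmetry and monotonicity, it suffices to treat $a\le0$ and $|a-a'|\le1$. On $[a-1,a+1]$, the derivative of $\sqrt\sigma$ is at least $0.08\sqrt{\sigma(a)}$. Now (8) follows from $1-A\ge\tfrac12(\sqrt{\sigma(a)}-\sqrt{\sigma(a')})^2$ and $\sigma\ge\sigma'$.

Put $\epsilon=\omega\kappa^2\alpha^2/6400$. By (3) and (8), any $(\mu,\theta)$ with $\|\theta-\theta^*\|_\infty\ge\alpha/4$ has expected affinity at most $1-\epsilon$ with the truth. Apply Markov's inequality to the square root of the likelihood ratio. The log-likelihood ratio of $(\mu,\theta)$ to the truth is at least $-1-n\epsilon$ with probability at most $e^{1/2-n\epsilon/2}$.

The parameter set has an $\epsilon$-net in $\ell_1$ of size at most $N(Cd^2)^{k+1}$. The log-likelihood is $n$-Lipschitz in this norm, and $\epsilon\le\alpha/4$. If $\|\hat\theta-\theta^*\|_\infty\ge\alpha/2$, the net point nearest to $(\hat\mu,\hat\theta)$ therefore realizes the event just bounded. A union bound completes the proof. ∎

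### A.4 Proof of Lemma 5

Write $\bar f=(1,f)$, $\psi^*=(\mu^*,\theta^*)$, $\psi^\circ=(\mu^\circ,\theta^\circ)$ and $L=\log(M/\delta)$. Split the pairs into two blocks $(x_i,y_i)$ and $(x_i',y_i')$, each of size $n\ge C(R/\epsilon)^2L$. Each of the four concentration bounds below is applied with failure probability $\delta/4$.

**First stage.** Run exponential weights over the vertices of the ball $\|\psi-\psi^\circ\|_1\le R$. Let $\psi_i$ be the weighted average before step $i$, and put $g_i=\psi_i^\top\bar f$. At step $i$, use the linear loss
$$
\psi\mapsto(\sigma(g_i(x_i))-y_i)(\psi-\psi^\circ)^\top\bar f(x_i),
$$
which takes values in $[-R,R]$. The regret bound [4, Theorem 2.2] gives
$$
\sum_i(\sigma(g_i(x_i))-y_i)(g_i(x_i)-g(x_i))\le R\sqrt{2n\log(2M+2)}.
$$

Define $J_i=(\sigma(g_i)-\sigma(g))(g_i-g)$, a function with values in $[0,2R]$. The $i$th summand above has modulus at most $2R$ and conditional mean $\mathbb E_WJ_i$. Azuma's inequality for the first block and Hoeffding's inequality for the second give
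$$
\bar J:=\frac1n\sum_iJ_i(x_i')\le CR\sqrt{L/n}. \tag{9}
$$

**Linearization.** From now on, functions in a term with index $i$ are evaluated at $x_i'$. Put $a_i=\sigma'(g_i)$ and
$$
\tilde y_i=y_i'-\sigma(g_i)+a_i(g_i-\psi^{\circ\top}\bar f).
$$
Since $|\sigma''|\le\sigma'$, Taylor's formula with integral remainder gives
$$
\tilde y_i=a_i(\psi^*-\psi^\circ)^\top\bar f+(y_i'-\sigma(g))+r_i,\qquad|r_i|\le J_i. \tag{10}
$$

We also have $a_i\ge\sigma'(g)/e-J_i$. If $|g_i-g|\le1$, this follows from $|(\log\sigma')'|\le1$. Otherwise it follows from $|a_i-\sigma'(g)|\le|\sigma(g_i)-\sigma(g)|\le J_i$.

Apply Lemma 1 with $w=\sigma'(g)$, $w_0=\omega$ and $\rho=2R/\epsilon$. By (9), we may assume $\bar J\le\omega/20$. Then
$$
\frac1n\sum_ia_i|\mu+v^\top f|\ge\frac{\kappa\omega}{2e}-\kappa\bar J\ge\frac{\kappa\omega}8 \tag{11}
$$
whenever $\|v\|_\infty\ge1$ and $\|v\|_1\le\rho$.

**Balancing.** Put $\Gamma=8/(\kappa\omega)$. For each edge $t$, use linear programming to find $\gamma\in[-\Gamma,\Gamma]^n$ with
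$$
\Big\|\frac1n\sum_i\gamma_ia_i\bar f-e_t\Big\|_\infty\le\frac1\rho ,
$$
where $e_t$ is the coordinate vector of $t$. If no such $\gamma$ existed, separation would give $(\mu,v)$ with $v_t=1$ and
$$
1>\frac\Gamma n\sum_ia_i|\mu+v^\top f|+\frac{\|(\mu,v)\|_1}\rho .
$$
This forces $\|v\|_1<\rho$, and then contradicts (11).

Set $\tilde\theta_t=\theta_t^\circ+n^{-1}\sum_i\gamma_i\tilde y_i$. The weights do not depend on the labels $y_i'$, so Hoeffding's inequality applies conditionally to the noise in (10). Simultaneously for all $t$,
$$
|\tilde\theta_t-\theta_t^*|\le R/\rho+\Gamma\bar J+C\Gamma\sqrt{L/n}\le\epsilon .\qquad∎
$$
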